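# The Double-Edged Sword Cuts Every Encoder: Sharp Worst-Group Bounds for Zero-Shot Prompting

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive pretraining on spuriously correlated data can produce a model that predicts the label worse than chance on some group, yet predicts the spurious attribute well on every group. Setlur et al. (2024) established this for linear encoders that exactly minimize the spectral loss on Gaussian data. We remove all four restrictions and obtain sharp bounds. For arbitrary encoders and an arbitrary robust feature, we determine, up to absolute constants, the best worst-group label accuracy and the largest worst-group confounder error compatible with a given pretraining loss. The result covers the spectral, CLIP and sigmoid losses at every batch size. For Gaussian data we find the exact limiting law, even when the spurious feature is noisy. In the original model, with minority fraction $q\to0$, failure is forced on every model that matches the loss of the shortcut solution above the sharp threshold $\sigma_{\rm r}^2\log(1/q)=2$. Finally, for the spectral loss and any vocabulary, we compute exactly the least worst-group error over all encoders from which the confounder is linearly decodable.

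## 1. Introduction

Zero-shot classifiers built from image–text models often fail on groups where a spurious attribute, such as the background, disagrees with the label. Larger models do not reliably repair this (Setlur et al., 2024; Sarridis et al., 2026). Setlur et al. also observed that the same models recognize the spurious attribute accurately on all groups, and they used this to annotate groups for robust training.

Their main theorem (Theorem 4.1 of that paper) explains both observations in a Gaussian model. The label and confounder agree with probability $p$, and the robust feature has noise $\sigma_{\rm r}=\Omega(1)$. For linear encoders minimizing the population spectral loss, the theorem gives worst-group errors $\frac12\operatorname{erfc}(-c_1p\sigma_{\rm r})$ for the label and $\frac12\operatorname{erfc}(c_2p\sigma_{\rm r})$ for the confounder, with unspecified constants $c_1,c_2>0$.

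This leaves open whether another architecture, another loss, or imperfect training could avoid the failure. Solving for the unrestricted optimum does not settle the question. Practical model classes lie between linear and unrestricted ones, and a small change in average loss can hide a large change on a rare group. We therefore optimize the worst-group errors over *all* models at a given level of pretraining loss.

We make three contributions. First, we prove matching upper and lower bounds on both edges of the sword, with no assumption on the architecture or on the law of the robust feature (Theorem 3.1). Second, for Gaussian features we show that one explicit function governs both edges in the limit, which gives a sharp threshold common to all three losses (Theorem 3.3). Third, for the spectral loss we show that merely representing the confounder limits label robustness, and we compute the limit exactly for every $p$ and $\sigma_{\rm r}$ (Theorem 3.5).

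## 2. Problem setup

The label $y$ is uniform on $\{\pm1\}$. The confounder $c\in\{\pm1\}$ satisfies $P(c=y\mid y)=p\in(\frac12,1)$. Write
$$q=1-p,\qquad \rho=2p-1 .$$
The four values of $(y,c)$ define the groups. The two *majority* groups have $y=c$ and mass $p/2$ each. The two *minority* groups have mass $q/2$ each. For classifiers $f,g$ of an image $x$, let
$$\mathrm{err}^{\rm wg}_{\rm y}(f)=\max_G P(f(x)\ne y\mid G),\qquad \mathrm{err}^{\rm wg}_{\rm sp}(g)=\max_G P(g(x)\ne c\mid G).$$

We write $m_y=\mathbb E[y\mid x]$ and $m_c=\mathbb E[c\mid x]$. The norm $\|\cdot\|$ is that of $L^2(P)$, $\Phi$ is the standard normal distribution function, and $a_\pm=\max(\pm a,0)$. Logarithms are natural.

## 3. Theoretical analysis of contrastive pretraining with arbitrary encoders

**Setup.** An image is $x=(x_{\rm r},x_{\rm c},x_{\rm n})$, where $x_{\rm n}$ is nondegenerate Gaussian noise independent of everything else. We use two data models.

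- In the *general model*, $x_{\rm c}=c$, and $x_{\rm r}$ has an arbitrary law in each group, on an arbitrary measurable space.
- In the *Gaussian model*, $x_{\rm r}\sim\mathcal N(y,\sigma_{\rm r}^2)$ and $x_{\rm c}\sim\mathcal N(c,\sigma_{\rm c}^2)$ are independent given $(y,c)$, with $\sigma_{\rm r}>0$.

The Gaussian model with $\sigma_{\rm c}=0$ is the model of Setlur et al., and is a special case of both.

**Contrastive pretraining.** We keep their pretraining distribution $Q$. A caption $t$ is uniform on $\{t_{y,1},t_{y,-1},t_{c,1},t_{c,-1}\}$, and
$$Q(x\mid t_{y,a})=P(x\mid y=a),\qquad Q(x\mid t_{c,a})=P(x\mid c=a).\tag{1}$$
A *model* is a score $S(x,t)=\phi(x)^\top\omega(t)$, with measurable encoders of any finite dimension $k$. Temperature and bias are absorbed into $S$. Every real-valued score can be written this way with $k=4$.

Let $(x_i,t_i)_{i\le B}$ be independent samples from $Q$, with $B\ge2$, and put $S_{ij}=S(x_i,t_j)$. We treat the spectral loss (HaoChen et al., 2021), the CLIP loss (Radford et al., 2021) and the sigmoid loss (Zhai et al., 2023):
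$$
\begin{aligned}
\mathcal L_{\rm spec}&=\mathbb E[-2S_{11}+S_{12}^2],\\
\mathcal L_{\rm clip}&=\tfrac12\,\mathbb E\Big[\log\textstyle\sum_j e^{S_{1j}-S_{11}}+\log\sum_j e^{S_{j1}-S_{11}}\Big],\\
\mathcal L_{\rm sig}&=\mathbb E\big[\log(1+e^{-S_{11}})+(B-1)\log(1+e^{S_{12}})\big].
\end{aligned}\tag{2}
$$
Scores are square integrable in the spectral case. The *excess loss* is $\mathcal E(S)=\mathcal L(S)-\inf\mathcal L$, with the infimum over all models.

**Zero-shot predictors.** With $\operatorname{sign}(0)=1$, a model predicts
$$f(x)=\operatorname{sign}\big(S(x,t_{y,1})-S(x,t_{y,-1})\big),\qquad g(x)=\operatorname{sign}\big(S(x,t_{c,1})-S(x,t_{c,-1})\big).$$
We study
$$\mathrm{Acc}_{\rm y}(\delta)=\sup_{\mathcal E(S)\le\delta}\big(1-\mathrm{err}^{\rm wg}_{\rm y}(f)\big),\qquad \mathrm{Err}_{\rm sp}(\delta)=\sup_{\mathcal E(S)\le\delta}\mathrm{err}^{\rm wg}_{\rm sp}(g).$$
When both are small, every model with excess loss at most $\delta$ shows both edges of the sword, however it was trained.

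**The shortcut.** In the general model, let $\Delta$ be the infimum of $\mathcal E$ over scores that depend on the image only through $x_{\rm c}$. These are the scores of the image encoder $(1,x_{\rm c})$ paired with any text encoder. Lemma A.1 shows that
$$\Delta\le I(y;x\mid c)\le q\log(e/q).$$
If a model class contains these scores, then any model within $\gamma$ of the best loss *in that class* has $\mathcal E\le\Delta+\gamma$. The class need not approximate the unrestricted optimum in any other way.

### 3.1. Key insights and main result

For a minority group $G$, let
$$\beta_G(\alpha)=\sup\{P(x\in A\mid G):P(x\in A)\le\alpha\}.$$
This is the largest fraction of the group that fits in a set of images of probability $\alpha$. Let $\beta_{\min}$ and $\beta_{\max}$ be the minimum and maximum over the two minority groups.

**Theorem 3.1** (zero-shot robustness of all encoders). *In the general model, for each loss in (2), every $B\ge2$ and every positive $\delta\ge\Delta$,*
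$$2^{-10}\,\beta_{\min}(\delta/\rho^2)\ \le\ \mathrm{Acc}_{\rm y}(\delta)\ \le\ \beta_{\min}(128\,\delta/\rho^2),$$
$$\beta_{\max}(\delta)\ \le\ \mathrm{Err}_{\rm sp}(\delta)\ \le\ \beta_{\max}(128\,\delta).$$
*A single model attains both lower bounds. Since $\beta_G(128\alpha)\le128\beta_G(\alpha)$, the bounds match up to absolute constants.*

For example, suppose each minority group has image density at most $M$ relative to $P$. Then every model that matches the shortcut's loss has worst-group label accuracy and worst-group confounder error at most $128Mq\log(e/q)/\rho^2$. In the original model we obtain the following.

**Corollary 3.2** (optimal rates). *In the Gaussian model with $\sigma_{\rm c}=0$, every model with $\mathcal E\le\Delta+\gamma$, $\gamma\ge0$, satisfies*
$$\max\{1-\mathrm{err}^{\rm wg}_{\rm y}(f),\ \mathrm{err}^{\rm wg}_{\rm sp}(g)\}\le\Phi\Big(\frac2{\sigma_{\rm r}}+\Phi^{-1}(\alpha)\Big),\qquad \alpha=\min\Big\{1,\frac{256}{\rho^2}\Big(\frac{2pq}{\sigma_{\rm r}^2}+\gamma\Big)\Big\}.$$
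*Moreover, $\mathrm{Acc}_{\rm y}(\Delta)$ and $\mathrm{Err}_{\rm sp}(\Delta)$ both have the following orders, uniformly in $B$.*

| Regime | Spectral loss | CLIP and sigmoid losses |
|---|---|---|
| $p$ fixed, $\sigma_{\rm r}\to\infty$ | $\Theta(\sigma_{\rm r}^{-2})$ | $\Theta(\sigma_{\rm r}^{-2})$ |
| $\sigma_{\rm r}$ fixed, $q\to0$ | $q^{2+o(1)}$ | $q^{1+o(1)}$ |

So the conclusion of Setlur et al. holds for every model class that contains the shortcut. Their Gaussian-tail rate does not extend to all such classes: the correct uniform rate is $\sigma_{\rm r}^{-2}$.

**Intuition.** A model that competes with the shortcut has only $\Delta$ of loss to spare. Reversing the shortcut's confounder prediction on a set costs about the probability of the set. Reversing its label prediction costs about $\rho^2$ times that probability, up to an error of order $\Delta$. Hence both prompts return $c$ outside a small set. On a minority group this answer is right for one prompt and wrong for the other, and $\beta_G$ measures how much of the group the small set can hold.

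### 3.2. A sharp threshold, with a noisy spurious feature

In the Gaussian model the constants disappear in the limit. Define the log-likelihood ratios
$$\ell_{\rm r}=2yx_{\rm r}/\sigma_{\rm r}^2,\qquad \ell_{\rm c}=2cx_{\rm c}/\sigma_{\rm c}^2,$$
with $\ell_{\rm c}=+\infty$ if $\sigma_{\rm c}=0$. In every group they are independent, with laws $\mathcal N(2/\sigma^2,4/\sigma^2)$ for the respective $\sigma$. Put
$$H(T)=P\big(\ell_{\rm r}\ge\min\{\ell_{\rm c},T\}\big).$$
When $\sigma_{\rm c}=0$, this is $H(T)=\Phi(1/\sigma_{\rm r}-\sigma_{\rm r}T/2)$.

**Theorem 3.3** (limiting law). *In the Gaussian model let $0\le\sigma_{\rm c}\le1$, $\delta>0$ and $T=\log\frac1{q+\delta}\ge2$. For each loss in (2),*
$$\mathrm{Acc}_{\rm y}(\delta)=H(T)+O\Big(\frac{\log T}{\sqrt T}\Big),\qquad \mathrm{Err}_{\rm sp}(\delta)\le H(T)+O\Big(\frac{\log T}{\sqrt T}\Big).$$
*The second relation is an equality if $\delta\ge2q$. The implied constants are absolute.*

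Thus the label prompt can succeed on a minority image only when the robust evidence exceeds either the spurious evidence or the level $T$. Lowering the pretraining loss raises $T$. This improves the guarantee for the confounder and lowers the ceiling for the label.

**Corollary 3.4** (sharp threshold). *Let $\sigma_{\rm c}=0$ and $q\to0$, with $\sigma_{\rm r}$ allowed to vary. Consider the models with $\mathcal E\le\Delta+q$.*

1. *If $\liminf\sigma_{\rm r}^2\log(1/q)>2$, then $\mathrm{err}^{\rm wg}_{\rm y}(f)\to1$ and $\mathrm{err}^{\rm wg}_{\rm sp}(g)\to0$, uniformly over these models.*
2. *If $\limsup\sigma_{\rm r}^2\log(1/q)<2$, then some of these models have $\mathrm{err}^{\rm wg}_{\rm y}(f)\to0$.*

### 3.3. Exact optimum for the spectral contrastive loss

Our last result assumes nothing about excess loss and allows a large vocabulary. Take the Gaussian model with $\sigma_{\rm c}=0$. Let $Q$ have image marginal $P$ and any finite vocabulary in which the four prompts have positive probability and satisfy (1). All other captions are arbitrary.

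Call a model *confounder-aware* if $\phi$ is square integrable, $x_{\rm c}$ is a linear function of $\phi(x)$, and $\omega$ minimizes the spectral loss for this $\phi$. The image encoder need not be optimal in any sense. Define
$$z=x_{\rm c}x_{\rm r}\sim p\,\mathcal N(1,\sigma_{\rm r}^2)+q\,\mathcal N(-1,\sigma_{\rm r}^2),\qquad \mu=\tanh\Big(\frac z{\sigma_{\rm r}^2}+\frac12\log\frac pq\Big),$$
$$\Gamma(\tau)=\max_{\kappa\in\mathbb R}\Big\{\mathbb E\big[(\mu+\kappa)_+^2\mathbb 1(z<\tau)\big]-(\kappa-\rho)^2\Big\},\qquad \tau^\star=\sup\{\tau\le0:\Gamma(\tau)\le\operatorname{Var}\mu\}.$$

**Theorem 3.5** (exact worst-group error). *For all $p$ and $\sigma_{\rm r}$, every confounder-aware model has $\mathrm{err}^{\rm wg}_{\rm sp}(g)=0$. Over all such models, of all dimensions,*
$$\inf\ \mathrm{err}^{\rm wg}_{\rm y}(f)=\tfrac12\operatorname{erfc}\Big(\frac{1+\tau^\star}{\sqrt2\,\sigma_{\rm r}}\Big).$$
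*The infimum is unchanged if $k=2$. It exceeds $\frac12$ whenever $\rho^2\sigma_{\rm r}^2\,\Phi(-2/\sigma_{\rm r})>1-\rho^2$.*

For instance, if $p=0.95$ and $\sigma_{\rm r}\ge1.6$, every confounder-aware model is worse than random on some group.

The theorem covers optimal linear encoders with $k\ge3$ on top of any finite family of square-integrable features that includes $x_{\rm c}$. If the features are centered, $k\ge2$ suffices. For the raw features $x$, which is the case considered by Setlur et al., Appendix C gives
$$\mathrm{err}^{\rm wg}_{\rm y}(f)=\Phi\Big(\frac{\rho\,\sigma_{\rm r}}{1-\rho^2}-\frac1{\sigma_{\rm r}}\Big),\qquad \mathrm{err}^{\rm wg}_{\rm sp}(g)=0.\tag{3}$$
These formulas are for the unconstrained loss. They differ from those of Setlur et al., whose derivation also normalizes the encoders and which we do not use.

## 4. Related Work

**Spurious correlations in multimodal contrastive learning.** The closest work is Setlur et al. (2024), from which we take the question, the caption distribution and the basic Gaussian model. Xue et al. (2024) and Wang et al. (2024) study linear encoders under a linearized loss, with different caption models. The former show that detailed captions can help, and the latter that CLIP training can still rely on spurious features. Each of these works analyzes the optimum of a linear model. We bound all encoders at once and show that the bounds are optimal.

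**Excess loss and zero-shot prediction.** It is well known that unrestricted contrastive learning recovers a density ratio (Gutmann & Hyvärinen, 2010; van den Oord et al., 2018; Johnson et al., 2022). Oko et al. (2025), Mehta & Harchaoui (2025) and Li et al. (2026) give guarantees on average zero-shot performance. The multiplicative finite-batch bound of Oko et al. assumes bounded scores and a density ratio bounded away from zero, which fails when $x_{\rm c}=c$. Our Lemma A.1 is a two-sided calibration inequality, in the tradition of Zhang (2004) and Bartlett et al. (2006), that needs neither assumption. Lo (2026) also uses an architecture-free argument about what a contrastive loss rewards, for attribute binding.

**Worst-group error in supervised learning.** Sagawa et al. (2020) and Nagarajan et al. (2020) explain worst-group failures of linear classifiers. The former use the Gaussian trade-off between majority and minority error. That trade-off is an instance of the Neyman–Pearson lemma, which we use for arbitrary classifiers, together with the standard change-of-measure argument from hypothesis testing.

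## 5. Conclusion and Limitations

The double-edged behavior of prompting does not depend on linear encoders or on the spectral loss. When the minority is rare and hard to tell from the majority, it holds for any model that fits the pretraining distribution as well as the shortcut does.

Our labels and confounders are binary, and each prompt names one attribute. Theorems 3.1 and 3.3 use the four-caption distribution, and only Theorem 3.5 allows an arbitrary vocabulary. The constants in Theorem 3.1 are not optimized. The extremal models are explicit constructions, and we do not claim that gradient descent finds them.

## Impact Statement

This work is theoretical. It indicates that low pretraining loss should not be taken as evidence of good performance on minority groups.

## A. Analysis of arbitrary encoders

We first determine how much loss is needed to realize a given pair of classifiers. We then prove Theorem 3.1 and Corollary 3.2.

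For $a,b\in[-1,1]$, let $\mathrm{kl}(a\|b)$ be the KL divergence between the laws on $\{\pm1\}$ with means $a$ and $b$. We use Pinsker's inequality $\mathrm{kl}(a\|b)\ge(a-b)^2/2$ and the $\chi^2$ bound $\mathrm{kl}(a\|0)\le a^2$. For $\{\pm1\}$-valued classifiers, put
$$D(f,g)=\|(fm_y)_-\|^2+\|(gm_c)_-\|^2 .$$
In the general model, put $s=\|m_y-\rho c\|$ and $I=I(y;x\mid c)=\mathbb E\,\mathrm{kl}(m_y\|\rho c)$. Pinsker's inequality and the bound of $I$ by the conditional entropy of $y$ given $c$ show that
$$s^2/2\le I\le q\log(e/q).$$

**Lemma A.1** (the loss needed for a pair of classifiers). *For each loss in (2) and either data model:*

1. *Every model satisfies $\mathcal E(S)\ge D(f,g)/32$.*
2. *For any measurable $f,g$ and any $\varepsilon>0$, some model has these zero-shot predictors and $\mathcal E(S)\le D(f,g)/2+\varepsilon$.*
3. *In the general model, $\Delta=s^2/2$ for the spectral loss, and $I/16\le\Delta\le I/2$ for the other two. In all cases $s^2/32\le\Delta\le I$.*

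*Proof.* Write $\mathbb E_\otimes$ for expectation under the product of the marginals of $Q$. The density of $Q$ relative to this product is
$$r(x,t_{y,a})=1+am_y(x),\qquad r(x,t_{c,a})=1+am_c(x),$$
so $0\le r\le2$. For a function $R(x,t)$, let $u_R=\frac12(R(\cdot,t_{y,1})-R(\cdot,t_{y,-1}))$, and define $v_R$ in the same way from the confounder prompts. Since $a^2+b^2\ge(a-b)^2/2$,
$$\mathbb E_\otimes(R-r)^2\ge\tfrac12\big(\|u_R-m_y\|^2+\|v_R-m_c\|^2\big).\tag{4}$$
Also, if $fu\ge0$ and $gv\ge0$ pointwise, then
$$\|u-m_y\|^2+\|v-m_c\|^2\ge D(f,g).\tag{5}$$
Given functions $u,v$ with values in $(-1,1)$, define the *plug-in ratio* by $\hat r(x,t_{y,a})=1+au(x)$ and $\hat r(x,t_{c,a})=1+av(x)$. It averages to one over $t$. Set
$$K(u,v)=\mathbb E_\otimes\Big[r\log\frac r{\hat r}\Big]=\tfrac12\,\mathbb E\big[\mathrm{kl}(m_y\|u)+\mathrm{kl}(m_c\|v)\big].$$

For each loss we now subtract a constant and obtain a nonnegative divergence. The plug-in upper bounds below, with $(u,v)=(1-\varepsilon)(m_y,m_c)$, show that its infimum is zero. The divergence is therefore $\mathcal E$.

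*Spectral loss.* Completing the square gives $\mathcal E=\mathbb E_\otimes(S-r)^2$. Part 1 follows from (4) and (5). For $S=\hat r$, (4) is an equality, so $\mathcal E=\frac12(\|u-m_y\|^2+\|v-m_c\|^2)$. In the general model $m_c=c$, and the best approximation of $m_y$ by a function of $c$ is $\rho c$. Hence $\Delta=s^2/2$.

*CLIP loss, upper bound.* Consider the image-to-text term, and place the matching caption at a uniformly random index $J$. Given $x,t_1,\dots,t_B$, the posterior of $J$ is $\pi_j\propto r(x,t_j)$. The model predicts $\hat\pi_j\propto e^{S(x,t_j)}$. So this term equals a constant plus $\mathbb E\,\mathrm{KL}(\pi\|\hat\pi)$. The text-to-image term is analogous, and $\mathcal E$ is the average of the two divergences.

Take $S=\log\hat r$. Given $x$, the vectors $\pi$ and $\hat\pi$ are the conditionals of two laws of $(J,t_1,\dots,t_B)$. These laws have densities $r(x,t_J)$ and $\hat r(x,t_J)$ relative to the uniform law. The chain rule for KL gives $\mathbb E\,\mathrm{KL}(\pi\|\hat\pi)\le K(u,v)$.

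In the other direction, use the density $\hat r(x_J,t)/Z_t$, where $Z_t=\mathbb E_x\hat r(x,t)$. The same argument gives the bound $K(u,v)+\mathbb E_t\log Z_t$. This is at most $K(u,v)$ because $\mathbb E_tZ_t=1$. Thus $\mathcal E\le K(u,v)$.

*CLIP loss, lower bound.* For an arbitrary score, draw $J'$ uniformly from the indices other than $J$. Appending the unordered pair $\{J,J'\}$ to $J$ does not change the divergence between $\pi$ and $\hat\pi$. By the chain rule, this divergence is at least the expected divergence between $\pi$ and $\hat\pi$ restricted to the pair and renormalized.

Given $x$, the two captions are $\{t_{y,1},t_{y,-1}\}$ with probability $\frac12\cdot\frac14$. On this event the restricted divergence is $\mathrm{kl}(m_y\|\tanh u_S)$. The same holds for the confounder prompts. Dropping the text-to-image divergence,
$$\mathcal E\ge\tfrac1{16}\,\mathbb E\big[\mathrm{kl}(m_y\|\tanh u_S)+\mathrm{kl}(m_c\|\tanh v_S)\big].$$
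Pinsker's inequality and (5) give part 1. If $S$ depends on $x$ only through $c$, the first summand has expectation at least $I$. Hence $\Delta\ge I/16$.

*Sigmoid loss.* Put $\nu=B-1$ and $R=\nu e^S$. The loss is $\mathbb E_\otimes[r\log(1+\nu/R)+\nu\log(1+R/\nu)]$. Differentiating the integrand in $R$ shows that
$$\mathcal E=\mathbb E_\otimes\int_r^R\frac{w-r}{w}\cdot\frac{\nu}{w+\nu}\,dw .$$
For $R=\hat r$, bounding the second factor by one gives $\mathcal E\le K(u,v)$.

For general $R$, put $\bar R=\min(R,2)$. The second factor is at least $\frac13$ on $[0,2]$, so
$$\mathcal E\ge\tfrac13\,\mathbb E_\otimes\big[r\log(r/\bar R)-r+\bar R\big]\ge\tfrac1{12}\,\mathbb E_\otimes(\bar R-r)^2 .$$
Truncation weakly preserves order, so (4) and (5) give $\mathcal E\ge D/24$. Among functions of $(c,t)$, the middle expectation is minimized by $\mathbb E_\otimes[r\mid c,t]$, where it equals $I/2$. Hence $\Delta\ge I/6$.

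*The remaining claims.* Taking $u=\rho c$ and $v=(1-\varepsilon)c$ with $\varepsilon\to0$ gives $\Delta\le I/2$ for the CLIP and sigmoid losses. This completes part 3.

For part 2, take $u=f\cdot\big((1-2\varepsilon)(fm_y)_++\varepsilon\big)$ with $0<\varepsilon<\frac12$, and define $v$ from $g,m_c$ in the same way. The plug-in model has predictors $f,g$. As $\varepsilon\to0$ we have $\|u-m_y\|\to\|(fm_y)_-\|$, and similarly for $v$. This settles the spectral case. Moreover, for $a=\pm1$,
$$1+au\ge(1-2\varepsilon)\big(1+af(fm_y)_+\big).$$
Hence $\mathrm{kl}(m_y\|u)\le(fm_y)_-^2-\log(1-2\varepsilon)$, and similarly for $v$. So $K(u,v)\le D/2-\log(1-2\varepsilon)$, which settles the other two cases. ∎

**Proof of Theorem 3.1.** The noise $x_{\rm n}$ supplies independent uniform variables $\xi_1,\xi_2$. Given a set $A$ and $\theta\in[0,1]$, the set $\{\xi_1\le\theta P(A\mid x_{\rm r},x_{\rm c})\}$ has $\theta$ times the probability of $A$ in every group. Therefore
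$$\beta_G(\theta\alpha)\ge\theta\beta_G(\alpha),\qquad \beta_G(\alpha)\ge\min(\alpha,1).\tag{6}$$
By the Neyman–Pearson lemma, $\beta_G(\alpha)$ is attained by a randomized likelihood-ratio test, hence by a set depending only on $(x_{\rm r},x_{\rm c},\xi_1)$.

For any classifier $f$ we have $(f\rho c)_-=\rho\,\mathbb 1(f\ne c)$. The triangle inequality and Lemma A.1(3) give
$$\Big|\,\rho\sqrt{P(f\ne c)}-\|(fm_y)_-\|\,\Big|\le s\le\sqrt{32\delta}.\tag{7}$$
Since $m_c=c$, we also have $\|(gm_c)_-\|^2=P(g\ne c)$.

*Upper bounds.* If $\mathcal E\le\delta$, Lemma A.1(1) and (7) give
$$P(f\ne c)\le128\,\delta/\rho^2,\qquad P(g\ne c)\le32\,\delta .$$
On a minority group $G$, $f$ is correct exactly when $f\ne c$. Its accuracy there is at most $\beta_G(128\delta/\rho^2)$. The error of $g$ on $G$ is at most $\beta_G(32\delta)$. A majority group has mass at least $\frac14$, so the error of $g$ there is at most $\min(1,128\delta)\le\beta_{\max}(128\delta)$.

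*Lower bounds.* Let $g=-c$ on a set attaining $\beta_{\max}(\delta)$, and $g=c$ elsewhere. Then $P(g\ne c)\le\delta$ and $\mathrm{err}^{\rm wg}_{\rm sp}(g)\ge\beta_{\max}(\delta)$.

Put $\alpha=\min(\delta/\rho^2,\frac1{16})$. Let $A$ be the union of two sets attaining $\beta_G(\alpha)$, one for each minority group. Let $f_A=-c$ on $A$, and $f_A=c$ elsewhere. Since $P(A)\le2\alpha\le\frac18$, this classifier has accuracy at least $\frac12$ on each majority group. It has accuracy at least $\beta_{\min}(\alpha)$ on each minority group. By (7),
$$\|(f_Am_y)_-\|^2\le(\sqrt{2\delta}+\sqrt{32\delta})^2=50\delta .$$

Let $f=f_A$ when $\xi_2\le\frac1{64}$, and $f=\operatorname{sign}(m_y)$ otherwise. Then $D(f,g)\le\frac{50}{64}\delta+\delta<2\delta$. By Lemma A.1(2), a model with $\mathcal E\le\delta$ realizes $(f,g)$. The accuracy of $f$ on every group is at least
$$\tfrac1{64}\min\{\beta_{\min}(\alpha),\tfrac12\}.$$
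If $\alpha=\delta/\rho^2$, this is at least $\beta_{\min}(\delta/\rho^2)/128$. If $\alpha=\frac1{16}$, it is at least $2^{-10}$ by (6). ∎

**Proof of Corollary 3.2.** Write $\sigma=\sigma_{\rm r}$ and $\Psi(a)=\Phi(2/\sigma+\Phi^{-1}(a))$. Let $P(A)\le\alpha\le\frac12$. Let $b$ be the probability of $A$ in a minority group, and $a$ its probability in the majority group with the same $c$. Then $pa+qb\le2\alpha$, so $\min(a,b)\le2\alpha$. The Neyman–Pearson lemma gives $b\le\Psi(a)$. Since $\Psi$ is increasing and $\Psi(a)\ge a$,
$$\alpha\le\beta_G(\alpha)\le\Psi(2\alpha).\tag{8}$$

Comparing with the reference law $\mathcal N(\rho c,\sigma^2)$ gives
$$I\le\mathbb E\,\mathrm{KL}\big(\mathcal N(y,\sigma^2)\,\|\,\mathcal N(\rho c,\sigma^2)\big)=\frac{2pq}{\sigma^2}.\tag{9}$$
Theorem 3.1, (8), (9) and $\Delta\le I$ prove the displayed bound.

For the rates, note that $\mathbb E[(m_y-\rho c)(x_{\rm r}-\rho c)]=4pq$. Cauchy–Schwarz gives
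$$s^2\ge\frac{(4pq)^2}{4pq+\sigma^2}.\tag{10}$$

Fix $p$ and let $\sigma\to\infty$. Then $\Delta=\Theta(\sigma^{-2})$ by (9), (10) and Lemma A.1(3). The $\chi^2$ divergence between $\mathcal N(-1,\sigma^2)$ and $\mathcal N(1,\sigma^2)$ is $e^{4/\sigma^2}-1$. So Cauchy–Schwarz gives $\Psi(a)\le a+\sqrt{a(e^{4/\sigma^2}-1)}$. With (8) and Theorem 3.1, this proves the first row.

Now fix $\sigma$ and let $q\to0$. Put $\eta=P(y\ne c\mid x)$. Then $s^2=4\operatorname{Var}\eta\le4q^2e^{4/\sigma^2}/p$, so $s^2=\Theta(q^2)$ by (10). Let $d>0$ be the total variation distance between the two Gaussians. Keeping only the minority term of $I$ and applying Pinsker's inequality gives $I\ge2qp^2d^2$. Hence $I=\Theta(q)$ by (9). Finally, $\Psi(a)=a^{1-o(1)}$ as $a\to0$. Lemma A.1(3), (8) and Theorem 3.1 prove the second row. ∎

## B. The limiting law

**Proof of Theorem 3.3.** We may assume that $T$ exceeds a large absolute constant. Write $H=H(T)$, $\epsilon=(\log T)/\sqrt T$ and $T_-=T-3\log T$.

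*Step 1: Gaussian estimates.* The density of $\mathcal N(v/2,v)$ at $t\ge1$ is at most $t^{-1/2}$. This is immediate if $v\ge t$. If $v<t$, the density is at most $(2\pi v)^{-1/2}e^{-t^2/(8v)}\le1/t$. So each of $\ell_{\rm r},\ell_{\rm c}$ lies in $[T_-,T+6]$ with probability $O(\epsilon)$.

Since $\sigma_{\rm c}\le1$, each of $\ell_{\rm c}\pm\ell_{\rm r}$ is either infinite or Gaussian with variance at least $4$. Hence $P(|\ell_{\rm c}\pm\ell_{\rm r}|\le1/T)\le1/T$. It follows that the disjoint events
$$\Omega_1=\{\ell_{\rm r}\le\min(T_-,\ell_{\rm c}-\tfrac1T)\},\quad \Omega_2=\{\ell_{\rm c}\le\min(T_-,\ell_{\rm r}-\tfrac1T)\},\quad \Omega_3=\{\min(\ell_{\rm r},\ell_{\rm c})\ge T+6\}$$
satisfy, in every group,
$$P(\Omega_1)\ge1-H-O(\epsilon),\qquad P(\Omega_2\cup\Omega_3)\ge H-O(\epsilon).\tag{11}$$

For $\ell\in\{\ell_{\rm r},\ell_{\rm c}\}$ we have $\mathbb Ee^{-\ell}\le1$, so $P(\ell\le-t)\le e^{-t}$. Also, $-\ell$ is stochastically smaller than $\ell$. Hence $e_0=P(\ell_{\rm r}+\ell_{\rm c}<0)$ satisfies
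$$e_0\le P(\ell_{\rm c}<\ell_{\rm r})\le H,\qquad e_0\le P\big(\ell_{\rm r}<\min(-\ell_{\rm c},T)\big)+e^{-T}\le1-H+e^{-T}.\tag{12}$$

*Step 2: constraints on every model.* Let
$$m_0=\mathbb E[y\mid x,\,y=c]=\tanh(x_{\rm r}/\sigma_{\rm r}^2+x_{\rm c}/\sigma_{\rm c}^2),$$
read as $m_0=c$ if $\sigma_{\rm c}=0$. Then $cm_0=\tanh\frac{\ell_{\rm c}+\ell_{\rm r}}2$ on the majority groups, and $cm_0=\tanh\frac{\ell_{\rm c}-\ell_{\rm r}}2$ on the minority groups.

With $\eta=P(y\ne c\mid x)$, both $|m_y-m_0|$ and $|m_c-m_0|$ are at most $2\eta$, and $\|\eta\|^2\le q$. Let $\mathcal E\le\delta$ and $h\in\{f,g\}$. Lemma A.1(1) gives
$$\|(hm_0)_-\|^2\le(\sqrt{32\delta}+2\sqrt q)^2\le36e^{-T}.$$
So the set $W=\{hm_0\le-\tanh\frac1{2T}\}$ has probability $O(T^2e^{-T})$, both overall and in each majority group. Consequently,
$$\text{on each majority group, } h \text{ has error at most } e_0+O(1/T).\tag{13}$$

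The image density of a minority group $(y,c)$ relative to the majority group $(c,c)$ is $e^{\ell_{\rm r}}$. If $\sigma_{\rm c}>0$, its density relative to $(y,y)$ is $e^{\ell_{\rm c}}$; otherwise $\Omega_2$ is empty. So in each minority group, $W\cap(\Omega_1\cup\Omega_2)$ has probability $e^{T_-}O(T^2e^{-T})=O(1/T)$. Outside this exceptional event, in a minority group,
$$h=c\ \text{ on }\Omega_1,\qquad h=y\ \text{ on }\Omega_2.\tag{14}$$
Equations (11)–(14) give $\mathrm{Acc}_{\rm y}(\delta)\le H+O(\epsilon)$ and $\mathrm{Err}_{\rm sp}(\delta)\le H+O(\epsilon)$.

*Step 3: attainment.* Let
$$N=\big\{x:\ x_{\rm r}x_{\rm c}<0,\ \min(2|x_{\rm r}|/\sigma_{\rm r}^2,\ 2|x_{\rm c}|/\sigma_{\rm c}^2)\ge T+6\big\}.$$
In a minority group, $\Omega_3$ implies $x\in N$ and $\operatorname{sign}(x_{\rm r})=y$. In a majority group, $x\in N$ forces $\ell_{\rm r}$ or $\ell_{\rm c}$ to be at most $-T-6$. Thus $P(N)\le q+2e^{-6}(q+\delta)$.

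Suppose $\delta\ge2q$. Set $f=g=\operatorname{sign}(x_{\rm r})$ on $N$. Elsewhere set $f=\operatorname{sign}(m_y)$ and $g=\operatorname{sign}(m_c)$. Then $D(f,g)/2\le P(N)<\delta$.

Suppose $\delta<2q$. Set $f=\operatorname{sign}(m_y)$ and $g=\operatorname{sign}(m_c)$ everywhere, so that $D(f,g)=0$. Here $p/q\le3e^T$. For $x\in N$, the posterior weight of the other three groups, relative to the group $(\operatorname{sign}x_{\rm r},\operatorname{sign}x_{\rm c})$, is therefore at most $6e^{-6}+e^{-12}<1$. So again $f=\operatorname{sign}(x_{\rm r})$ on $N$.

In both cases Lemma A.1(2) realizes $(f,g)$ with $\mathcal E\le\delta$, and Step 2 applies to this model. In each minority group, $f=y$ on $\Omega_2\cup\Omega_3$ except with probability $O(1/T)$. By (11), (12) and (13), $f$ has accuracy at least $H-O(\epsilon)$ on all four groups. If $\delta\ge2q$, the same argument gives $g=y\ne c$ with probability at least $H-O(\epsilon)$ on each minority group. ∎

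**Proof of Corollary 3.4.** Take $\delta=\Delta+q$. Since $0\le\Delta\le q\log(e/q)$, we have $T=(1+o(1))\log(1/q)$. With $a=\sigma_{\rm r}^2T$,
$$H(T)=\Phi\big(\sqrt T\,(a^{-1/2}-a^{1/2}/2)\big).$$
This tends to $0$ if $\liminf a>2$, and to $1$ if $\limsup a<2$. Apply Theorem 3.3. ∎

## C. Exact guarantees for confounder-aware models

Write $\sigma=\sigma_{\rm r}$. Bayes' rule gives $\mu=cm_y$, so $\mathbb E\mu=\rho$ and $\operatorname{Var}\mu=s^2$. The function $\mu$ is increasing in $z$ and vanishes at $z_0=-\frac{\sigma^2}2\log\frac pq<0$.

Let $\Pi$ be the orthogonal projection in $L^2(P)$ onto the span of the coordinates of $\phi$. Up to a constant, the spectral loss is $\sum_tQ(t)\|S(\cdot,t)-r(\cdot,t)\|^2$. An optimal text encoder therefore gives $S(\cdot,t)=\Pi r(\cdot,t)$ for each caption of positive probability. By (1), the density ratio $r$ has the same form on the four prompts as in Appendix A. Hence, almost surely,
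$$f=\operatorname{sign}(\Pi m_y),\qquad g=\operatorname{sign}(\Pi c).\tag{15}$$

**Lemma C.1** (reflection bound). *If a confounder-aware model satisfies $P(f\ne c\mid y\ne c)\ge P(z<\tau\mid y\ne c)$, then $\Gamma(\tau)\le s^2$.*

*Proof.* Let $u=\Pi m_y$ and $A=\{f\ne c\}$. The reflection $2\Pi-\mathrm{Id}$ is an isometry that fixes $c$. Applying it to $m_y-\kappa c$ gives, for every $\kappa$,
$$\mathbb E(2cu-\mu-\kappa)^2=\|m_y-\kappa c\|^2=s^2+(\kappa-\rho)^2 .$$
On $A$ we have $cu\le0$. With $w=(\mu+\kappa)_+^2$, it follows that
$$\mathbb E[w\mathbb 1_A]\le s^2+(\kappa-\rho)^2 .$$

Let $\eta=(1-\mu)/2=P(y\ne c\mid x)$. The ratio $w/\eta$ is nondecreasing in $z$. Let $\lambda\ge0$ be its value at $\tau$. Then $(\mathbb 1_A-\mathbb 1(z<\tau))(w-\lambda\eta)\ge0$ pointwise. The hypothesis says that $\mathbb E[\eta\mathbb 1_A]\ge\mathbb E[\eta\mathbb 1(z<\tau)]$. Hence $\mathbb E[w\mathbb 1(z<\tau)]\le\mathbb E[w\mathbb 1_A]$. Maximizing over $\kappa$ proves the lemma. ∎

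**Proof of Theorem 3.5.** Since $\Pi c=c$, (15) gives $g=c$.

For $\tau\le0$, consider the classifier that equals $-c$ exactly on $\{z<\tau\}$. Its minority error is $e(\tau)=\Phi(-(1+\tau)/\sigma)$, and its majority error is $\Phi((\tau-1)/\sigma)\le e(\tau)$. We must show that the infimum in the theorem is $e(\tau^\star)$.

The encoder $\phi=(c,m_y)$ yields this classifier with $\tau=z_0$. Lemma C.1 then gives $\Gamma(z_0)\le s^2$. So $\tau^\star$ is well defined and $z_0\le\tau^\star\le0$.

*Lower bound.* Suppose $\tau^\star<0$ and some model has worst-group error below $e(\tau^\star)$. The hypothesis of Lemma C.1 then holds for some $\tau\in(\tau^\star,0]$. This contradicts the definition of $\tau^\star$.

Suppose $\tau^\star=0$. On two groups with the same $c$, any classifier tests $\mathcal N(1,\sigma^2)$ against $\mathcal N(-1,\sigma^2)$. The average of its two errors is at least $\Phi(-1/\sigma)=e(0)$.

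*Attainment.* If $\tau^\star=z_0$, use $\phi=(c,m_y)$. Otherwise fix $\tau\in(z_0,\tau^\star)$ and let $A=\{z<\tau\}$. The objective defining $\Gamma(\tau)$ is differentiable. It tends to $-\infty$ as $|\kappa|\to\infty$, because $P(A)<1$. A maximizer $\kappa$ therefore satisfies
$$\kappa-\rho=\mathbb E[(\mu+\kappa)_+\mathbb 1_A]\ge0 .\tag{16}$$
Choose $\tau'>\tau$ with $\Gamma(\tau')\le s^2$. Since $\mu+\kappa\ge\rho$ when $z\ge\tau$, we have $\Gamma(\tau')\ge\Gamma(\tau)+\rho^2P(\tau\le z<\tau')$. Thus $\Gamma(\tau)<s^2$.

Define
$$U_0=\tfrac12\big(\mu+\kappa-(\mu+\kappa)_+\mathbb 1_A\big).$$
Then $U_0\le0$ on $A$, $U_0>0$ off $A$, and $\mathbb EU_0=\rho$ by (16). For any $U$ with mean $\rho$, expanding the square gives
$$4\,\mathbb E[U(U-\mu)]=\mathbb E(2U-\mu-\kappa)^2-(\kappa-\rho)^2-s^2 .$$
For $U=U_0$, the right side is $\Gamma(\tau)-s^2<0$.

For small $\varepsilon>0$, put $U_1=U_0+\varepsilon(P(A)-\mathbb 1_A)$. This function has mean $\rho$, is negative on $A$, is positive off $A$, and still satisfies $\mathbb E[U_1(U_1-\mu)]<0$. Let $\xi$ be a function of $x_{\rm n}$ with mean zero, variance $-\mathbb E[U_1(U_1-\mu)]$, and $P(\xi\ne0)=\varepsilon$. By independence, $U=U_1+\xi$ satisfies
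$$\mathbb E[\mu-U]=0,\qquad \mathbb E[U(\mu-U)]=0 .$$

So $m_y-cU$ is orthogonal to both coordinates of $\phi=(c,cU)$, and $\Pi m_y=cU$. By (15), outside an event of probability $\varepsilon$ in each group, $f=-c$ exactly on $A$. The worst-group error is at most $e(\tau)+\varepsilon$. Letting $\varepsilon\to0$ and $\tau\uparrow\tau^\star$ proves the formula, with $k=2$.

*The explicit condition.* We have $P(z<-1)\ge\Phi(-2/\sigma)$, and $s^2\le2I\le(1-\rho^2)/\sigma^2$ by (9). Under the stated condition, continuity gives some $\tau<-1$ with $\rho\sqrt{P(z<\tau)}>s$. Taking $\kappa=\rho$ and using the triangle inequality,
$$\sqrt{\Gamma(\tau)}\ge\|(\mu+\rho)_+\mathbb 1(z<\tau)\|\ge2\rho\sqrt{P(z<\tau)}-s>s .$$
Since $\Gamma$ is nondecreasing, $\tau^\star\le\tau<-1$, and so $e(\tau^\star)>\frac12$. ∎

**Linear encoders and equation (3).** Let $V\subset L^2(P)$ be a finite-dimensional feature space containing $c$. Among scores with $S(\cdot,t)\in V$, the spectral loss on the four captions is uniquely minimized by $S=\Pi_Vr$. This score lies in the span of $\Pi_V1$, $\Pi_Vm_y$ and $c$. It is therefore realized with $k\ge3$, or with $k\ge2$ if $\Pi_V1=0$. It has $v_S=c$, so every minimizer is confounder-aware.

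For the raw features $x$, least squares gives
$$\Pi_Vm_y=\frac{(1-\rho^2)\,x_{\rm r}+\rho\sigma^2x_{\rm c}}{1-\rho^2+\sigma^2}.$$
Hence $f=-c$ exactly when $z<-\rho\sigma^2/(1-\rho^2)$, up to a null set. Evaluating $e(\tau)$ at this threshold gives (3). ∎
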